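\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\fhat}{\widehat f}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mnorm}[1]{\|#1\|_{\mathrm{M}}}

\title{Neural Networks with One Hidden Layer are Improperly Learnable\\ from Queries in Fully Polynomial Time}
\author{Claude}
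\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider learning a neural network from label queries, when the input has $d$ independent coordinates with unknown laws and the labels are arbitrary. We give an algorithm whose risk exceeds by at most $\epsilon$ that of the best one-hidden-layer network with output weights of $\ell_1$-norm $L$. It runs in time $\poly(d,L,1/\epsilon)$, and its queries are non-adaptive. The width is unrestricted, and for bounded monotone activations so are the first-layer weights. It follows that depth-two majority circuits, and intersections of polynomially many halfspaces, are learnable in polynomial time with membership queries under the uniform distribution on the Boolean cube. It also follows that a halfspace is agnostically learnable with queries in time $\poly(d,1/\epsilon)$. For $k$ hidden layers the running time is polynomial in $(d,1/\epsilon,F(k,L))$, where only the layers after the first are $\ell_1$-regularized. Under the ring-LWE assumption, a polynomial dependence on $L$ is impossible already for two hidden layers.
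\end{abstract}

\section{Introduction}

A bound on the weights of a neural network keeps its sample complexity small, however many neurons it has. Zhang, Lee and Jordan~\cite{zlj} asked whether such a bound also makes learning computationally easy. Extending a kernel method of Shalev-Shwartz et al.~\cite{sss}, they learned networks with $k$ hidden layers and weight norms at most $L$ in time $\poly(d,1/\epsilon,F(k,L))$. For sigmoid-like and ReLU-like activations, their $F(k,L)$ is at least exponential in $L$ even when $k=1$. Later kernel methods cover more activations~\cite{gkkt,gk}, but keep an exponential dependence on the norm. This excludes basic examples. On the Boolean cube, an intersection of halfspaces or a majority of majorities is naturally a network with $L=\poly(d)$.

With random examples alone, the obstacle is real. A running time polynomial in $L$ would break cryptographic assumptions~\cite{ks,zlj}, and a benign input distribution does not remove the difficulty. Under the Gaussian distribution, it is hard even to match the best single halfspace to within $\epsilon$ in time $\poly(d,1/\epsilon)$~\cite{dkr,tiegel}. The known fully polynomial algorithms use further structure, such as Gaussian inputs together with labels generated by a network with positive output weights~\cite{ddwz,zheng}. Under arbitrary distributions, the recent algorithms for functions of halfspaces take subexponential time~\cite{aps,eh}.

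A classical way around such obstacles is to let the learner query labels. This is the situation when a trained model is distilled or extracted, or when a simulator is replaced by a surrogate. Queries allow one to find the large Fourier coefficients of a function on the cube~\cite{gl,km}. This leads to Jackson's polynomial-time algorithm for DNF formulas and majorities of parities~\cite{jackson}, and to an agnostic algorithm for decision trees~\cite{gkk}. These methods do not reach threshold neurons, since a single majority gate already has no sparse Fourier approximation.

For threshold neurons on the uniform cube, the known bounds are much weaker. Polynomial regression~\cite{kos} learns an intersection of $m$ halfspaces in time $d^{O(\log m/\epsilon^2)}$~\cite{kane}. With queries, Gopalan et al.~\cite{gkm} learn any function of $m$ halfspaces in time $(dm/\epsilon)^{O(m)}$. Depth-two majority circuits have long been distinguishable from random functions through their communication complexity~\cite{hmpst,nisan,kl}. Karchmer~\cite{karchmer} converted this fact into a learner for targets drawn from an efficiently samplable distribution, but not for every target.

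For Gaussian inputs, Chen et al.~\cite{ckm} learn one-hidden-layer ReLU networks in polynomial time, provided that the queries return the values of the network itself. For arbitrary labels, Diakonikolas et al.~\cite{dkktz} learn networks of size $m$ from queries in time $\poly(d)\,2^{\poly(m/\epsilon)}$. This is exponential in $1/\epsilon$ even for one neuron. They also give evidence that no \emph{proper} learner runs in time $\poly(d/\epsilon)$.

\subsection{Our contribution}

We present an improper learner, the \emph{recursive spectral method}, which works for every product distribution and arbitrary labels. It competes with all one-hidden-layer networks whose output weights have $\ell_1$-norm at most $L$, in time $\poly(d,L,1/\epsilon,\log(1/\delta))$. In particular, it learns the following classes with queries.
\begin{itemize}
\item Majorities of $m$ arbitrary halfspaces, and intersections of $m$ halfspaces, in time $\poly(d,m,1/\epsilon)$. On the uniform cube, this extends Jackson's theorem to all depth-two majority circuits.
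\item Halfspaces, agnostically, in time $\poly(d,1/\epsilon)$. The same holds for arbitrary Boolean functions of $O(\log d)$ halfspaces.
\item One-hidden-layer ReLU networks of any width, with weights of both signs, agnostically, in time polynomial in $d$, $1/\epsilon$ and the weight norms.
\end{itemize}
To our knowledge, none of these running times was known, even for adaptive queries and uniform or Gaussian inputs.

For $k$ hidden layers we obtain a bound of the same form as in~\cite{zlj}, but the first-layer weights no longer enter it. We also show that the polynomial dependence on $L$ stops at $k=1$: under the ring-LWE assumption, it fails for $k=2$. Unlike~\cite{zlj}, we need queries and independent coordinates. Section~\ref{sec:hardness} explains why neither requirement can simply be dropped.

The algorithm never looks for the neurons. It reads the coordinates one by one, and keeps a small space of functions of the coordinates read so far. Most of the energy of the labels may be discarded along the way. However, each discarded piece has small spectral norm as a matrix indexed by prefixes and suffixes, and a network has little correlation with any such matrix.

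Several ingredients come from earlier work. The sweep is a sampled form of the tensor-train SVD~\cite{oseledets,nouy}. Its closest relative is the algorithm of Bakshi et al.~\cite{bakshi}, based on~\cite{cramer}, for improper agnostic learning of matrix product states from copies of a quantum state. That algorithm also discards directions of small spectral weight. We carry out the sweep classically, using the pairs of queries of Goldreich--Levin and Kushilevitz--Mansour~\cite{gl,km}, and place it inside a subgradient method as in~\cite{gkk}. Splitting the input of a threshold gate between two parties is Nisan's viewpoint~\cite{nisan}. The inequality that we use for it is the Macaev--Gohberg--Krein bound on triangular truncation~\cite{gohberg}. The hardness result uses the pseudorandom function of Banerjee et al.~\cite{bpr}.

Section~\ref{sec:setup} describes the learning model and the networks. Section~\ref{sec:alg} gives the algorithm, the main theorem and its applications. Section~\ref{sec:hardness} treats hardness. The longer proofs are in the appendix.

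\section{Problem Setup}
\label{sec:setup}

A feature-label pair $(x,y)$ with $x\in\R^d$ is drawn from an unknown distribution. The risk of a predictor $f:\R^d\to\R$ is $\E[\ell(f(x),y)]$, where $\ell$ is a given loss function.

\begin{assumption}\label{assu:main}
The coordinates $x_1,\dots,x_d$ are independent. For every $y$, the function $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, and $\ell(0,y)\le1$.
\end{assumption}

Nothing is assumed about the laws of the individual coordinates, or about the law of $y$ given $x$. The learner can draw unlabeled inputs. It can also \emph{query} a point $x$, and then receives an independent draw from the law of $y$ given $x$. For deterministic labels this is the usual membership query. The final predictor must be evaluable in polynomial time without queries. We write $\ell'(t,y)\in[-1,1]$ for a subgradient in $t$, and assume that it can be computed efficiently.

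\begin{definition}[monotone neuron]
A monotone neuron is a function $x\mapsto\rho(\langle w,x\rangle+b)$, where $w\in\R^d$ and $b\in\R$ are arbitrary and $\rho:\R\to[-1,1]$ is non-decreasing.
\end{definition}

\noindent Halfspaces and arbitrarily steep sigmoids are monotone neurons. Different neurons may use different functions $\rho$.

\begin{definition}[network class]
The class $\nn_{k,L,\sigma}$ consists of the networks with $k$ hidden layers, of any finite widths, whose first-layer units $y^{(1)}_i$ are monotone neurons and whose remaining units are
\[
	y^{(p+1)}_i=\sigma\Big(b^{(p)}_i+\sum_j w^{(p)}_{i,j}y^{(p)}_j\Big)\quad(1\le p<k),
	\qquad \nn(x)=b^{(k)}_1+\sum_j w^{(k)}_{1,j}y^{(k)}_j,
\]
with $|b^{(p)}_i|+\sum_j|w^{(p)}_{i,j}|\le L$ for all $i$ and all $1\le p\le k$.
\end{definition}

Throughout, $L\ge1$ and $\epsilon,\delta\in(0,1)$.

\section{Algorithm and Theoretical Result}
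\label{sec:alg}

We first describe the features that the algorithm builds. Each coordinate is divided into $q$ consecutive cells of nearly equal probability, and $c_j\in[q]=\{1,\dots,q\}$ denotes the cell of $x_j$. To handle atoms, we attach to $x_j$ an independent uniform variable $\zeta_j\in[0,1]$ and order the pairs $(x_j,\zeta_j)$ lexicographically. The cells are intervals in this order, and we regard $\zeta_j$ as part of the coordinate. The cells are \emph{balanced} if each has probability exactly $1/q$. In that case $c=(c_1,\dots,c_d)$ is uniform on $[q]^d$. For functions on $[q]^j$, the inner product and the norm $\|\cdot\|_2$ always refer to the uniform distribution.

For each $j$, the algorithm keeps a vector $\psi_j$ of orthonormal functions of $(c_1,\dots,c_j)$. These are given by the recursion
\begin{align}\label{eqn:features}
	\psi_0=1,\qquad \phi_j=\sqrt q\;\psi_{j-1}\otimes e_{c_j},\qquad \psi_j=A_j\phi_j,
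\end{align}
where $e_1,\dots,e_q$ is the standard basis of $\R^q$ and $A_j$ is a matrix with orthonormal rows. By induction, the entries of $\phi_j$ are orthonormal, and so are those of $\psi_j$. Let $W_j$ and $V_j\subset W_j$ be their respective spans. Through the basis $\phi_j$, we identify a function in $W_j$ with its vector of coefficients. All features can be evaluated at a point with $d$ matrix-vector products.

Features are added but never removed. To append to $\psi_j$ a unit vector of $W_j\cap V_j^\perp$, we add a row to $A_j$ and pad $A_{j+1}$ with zero columns. The existing features are unchanged.

\subsection{Algorithm}

Given $B\ge1$, we set
\begin{align}\label{eqn:parameters}
	q=\Big\lceil\frac{dB}{\epsilon}\Big\rceil,\qquad
	\eta=\frac{\epsilon}{8},\qquad
	T=\Big\lceil\frac{16B^2}{\epsilon^2}\Big\rceil,\qquad
	s=\Big\lceil3\Big(\frac{4dB}{\epsilon}\Big)^4\Big\rceil,\qquad
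	D=qTs.
\end{align}
Algorithm~\ref{alg:main} takes $T$ subgradient steps. Before each step it sweeps through the coordinates and adds at most $s$ features at each. Hence $\dim W_j\le D$ at all times. Every expectation in the algorithm is estimated entry by entry, by a median of means, from $n=O(s^2D^2\log(TdD/\delta))$ fresh trials.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Unlabeled inputs and label queries; loss $\ell$; parameters $B,\epsilon,\delta$.}
Cut each coordinate into $q$ cells at its empirical quantiles (Appendix~\ref{app:main}).\;
Let $\psi_1,\dots,\psi_d$ be empty and let $f_1=0$.\;
\For{$t=1,\dots,T$}{
	For a queried point with cells $c$ and label $y$, write $Y=\ell'(f_t(c),y)$.\;
	\For{$j=1,\dots,d$}{
		In each trial, draw independent inputs $x,x'$, and query both $x$ and $\tilde x=(x'_1,\dots,x'_j,x_{j+1},\dots,x_d)$. This gives $(c,Y)$ and $(\tilde c,\tilde Y)$.\;
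		Estimate $G=\E[Y\tilde Y\phi_j(c)\phi_j(\tilde c)^\top]$, and symmetrize the estimate to get $\widehat G$.\;
		Compress $\widehat G$ to $W_j\cap V_j^\perp$. Append to $\psi_j$ orthonormal eigenvectors for its $s$ largest eigenvalues (for all of them, if there are fewer than $s$).\;
	}
	Estimate $\E[Y\psi_d(c)]$ by $\widehat v$, and set $f_{t+1}=f_t-\eta\,\widehat v^{\top}\psi_d$.\;
}
\KwOut{The predictor $\fhat(x)=\E_\zeta[\bar f(c)]$, where $\bar f=\frac1T\sum_{t=1}^Tf_t$.}
\caption{Recursive Spectral Method}
\label{alg:main}
\end{algorithm}

The function $\bar f$ is multilinear in $e_{c_1},\dots,e_{c_d}$. So $\fhat(x)$ is computed exactly by replacing each $e_{c_j}$ in~\eqref{eqn:features} with its average over $\zeta_j$. We describe the linear algebra in exact arithmetic. Since the $A_j$ have orthonormal rows and the features are bounded by $q^{d/2}$, polynomially many bits of precision suffice.

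The queried points do not depend on any label, and each of them follows the input distribution. The learner could even be passive. It is enough to observe the labels along a Markov chain that resamples the coordinates in cyclic order, because the states before and after the first $j$ updates of a cycle form the required pair.

\subsection{Main Result}

The algorithm competes with a class of polynomials in monotone neurons. Let $\F_B$ be the set of functions that can be written as a finite or countable sum
\begin{align}\label{eqn:class}
	f(x)=\sum_i\alpha_i\prod_{l=1}^{m_i}h_{i,l}(x)
	\qquad\mbox{with}\qquad\sum_i|\alpha_i|\,3^{m_i}\le B,
\end{align}
where the $h_{i,l}$ are monotone neurons and an empty product equals one. The first lemma places the networks in this class. It is the counterpart of~\cite[Lemma~1]{zlj}, and is proved in Appendix~\ref{app:contain}.

\begin{lemma}\label{lemma:contain}
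We have $\nn_{1,L,\sigma}\subset\F_{3L}$. More generally, suppose that $\sigma(t)=\sum_{j\ge0}\beta_jt^j$ on $\R$. Let $H(\lambda)=L\cdot\max\{1,\sum_j|\beta_j|\lambda^j\}$ and $F(k,L)=H^{(k-1)}(3L)$, where the superscript denotes iteration. Then $\nn_{k,L,\sigma}\subset\F_{F(k,L)}$.
\end{lemma}

Next we isolate the property of $\F_B$ that the algorithm uses. For $1\le j\le d$, split $c\in[q]^d$ into a prefix $a\in[q]^j$ and a suffix $b\in[q]^{d-j}$. A function $r:[q]^d\to\R$ then defines the matrix
\[
	M_j(r)=\big(q^{-d/2}\,r(a,b)\big)_{a,b},
\]
whose Frobenius norm is $\|r\|_2$. Write $\|M\|_{S_4}=(\tr(M^\top M)^2)^{1/4}$ for the $\ell_4$-norm of the singular values of $M$. The \emph{multiplier norm} of $g:[q]^d\to\R$ is
\[
	\mnorm{g}=\max_{1\le j\le d}\ \sup_{r\ne0}\ \frac{\|M_j(gr)\|_{S_4}}{\|M_j(r)\|_{S_4}}.
\]
This is a norm with $\mnorm{1}=1$ and $\mnorm{gg'}\le\mnorm{g}\mnorm{g'}$. Taking $r$ supported at one point shows that $\|g\|_\infty\le\mnorm{g}$. The following two lemmas are proved in Appendices~\ref{app:multiplier} and~\ref{app:learn}.

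\begin{lemma}\label{lemma:multiplier}
Suppose that the coordinates are independent and the cells are balanced. For every $f\in\F_B$ there is a function $g:[q]^d\to\R$ with $\mnorm{g}\le B$ and $\E|f(x)-g(c)|\le Bd/q$.
\end{lemma}

\begin{lemma}\label{lemma:learn}
Suppose that Assumption~\ref{assu:main} holds and the cells are balanced. For any $q$, with the other parameters as in~\eqref{eqn:parameters}, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
	\E[\ell(\bar f(c),y)]\le\min_{\mnorm{g}\le B}\E[\ell(g(c),y)]+\epsilon.
\]
\end{lemma}

Empirical quantiles give cells that are only nearly balanced. Appendix~\ref{app:main} accounts for this by a change of measure, and completes the proof of our main result.

\begin{theorem}\label{theorem:main}
Let Assumption~\ref{assu:main} hold and let $B\ge1$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} with parameters $(B,\epsilon/4,\delta/4)$ returns a predictor such that
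\[
	\E[\ell(\fhat(x),y)]\le\inf_{f\in\F_B}\E[\ell(f(x),y)]+\epsilon.
\]
The numbers of unlabeled inputs and of queries, and the running time, are $\poly(d,B,1/\epsilon,\log(1/\delta))$. In particular, $\nn_{1,L,\sigma}$ is learned in time $\poly(d,L,1/\epsilon,\log(1/\delta))$. For $\sigma$ as in Lemma~\ref{lemma:contain}, $\nn_{k,L,\sigma}$ is learned in time $\poly(d,F(k,L),1/\epsilon,\log(1/\delta))$.
\end{theorem}

The class $\F_B$ is invariant under invertible linear changes of the input. So the theorem also applies when a known invertible linear map makes the coordinates independent, for instance to a Gaussian with any known covariance.

\subsection{Examples}
\label{sec:example}

We suppress the factor $\poly(\log(1/\delta))$ in this subsection. We start with classification, where $y\in\{-1,1\}$ and a halfspace is a function $\sign(\langle w,x\rangle+b)$ with arbitrary real coefficients.

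\begin{proposition}\label{prop:classification}
Suppose that the coordinates of $x$ are independent, and that queries are allowed.
\begin{enumerate}
\item[(a)] Let $y=\sign(v_0+\sum_iv_ih_i(x))$, where the $h_i$ are halfspaces, the $v_i$ are integers with $\sum_{i\ge0}|v_i|\le L$, and the argument of the sign is never zero. Then a classifier with error at most $\epsilon$ can be learned in time $\poly(d,L,1/\epsilon)$. In particular, a majority or an intersection of $m$ halfspaces can be learned in time $\poly(d,m,1/\epsilon)$.
\item[(b)] Let the labels be arbitrary, and let $\opt$ be the infimum of the error over all Boolean functions of $m$ halfspaces. Then a randomized classifier with error at most $\opt+\epsilon$ can be learned in time $2^{O(m)}\poly(d,1/\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use the hinge loss $\max(0,1-ty)$. The function $v_0+\sum_iv_ih_i$ lies in $\F_{3L}$ and has zero risk, and the error of $\sign(\fhat)$ is at most the risk of $\fhat$. The intersection of $h_1,\dots,h_m$ is $\sign(1-m+\sum_ih_i)$, and their majority is $\sign(1+2\sum_ih_i)$.

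(b) Expand a Boolean function of $h_1,\dots,h_m$ as $\sum_{S\subset[m]}\alpha_S\prod_{i\in S}h_i$. Since $|\alpha_S|\le1$, it lies in $\F_{4^m}$. With the loss $|t-y|$, Theorem~\ref{theorem:main} gives $\E|\fhat(x)-y|\le2\,\opt+\epsilon$. As in~\cite{kkms}, we predict $\sign(\fhat(x)-\theta)$ with $\theta$ uniform on $[-1,1]$. This errs with probability at most $\frac12\E|\fhat(x)-y|$.
\end{proof}

For one hidden layer, the activations need not be bounded or monotone.

\begin{proposition}\label{prop:relu}
Let Assumption~\ref{assu:main} hold. Consider the networks $v_0+\sum_iv_i\rho_i(\langle w_i,x\rangle+b_i)$ in which $\sum_{i\ge0}|v_i|\le L$, each $\rho_i$ is $1$-Lipschitz with $\rho_i(0)=0$, and $\E(\langle w_i,x\rangle+b_i)^2\le L^2$. With queries, one can learn in time $\poly(d,L,1/\epsilon)$ a predictor whose risk exceeds that of every such network by at most $\epsilon$.
\end{proposition}

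\begin{proof}
Let $z_i=\langle w_i,x\rangle+b_i$, and let $\bar z_i$ be $z_i$ clipped to $[-R,R]$, where $R=2L^3/\epsilon$. Since $\E|z_i-\bar z_i|\le L^2/R$, clipping changes the risk by at most $\epsilon/2$. Now $\rho_i(\bar z_i)$ is the difference of $\rho_i(\bar z_i)+\bar z_i$ and $\bar z_i$. These are non-decreasing in $z_i$, and bounded by $2R$ and $R$ respectively. So the clipped network lies in $\F_{9RL}$, and Theorem~\ref{theorem:main} applies.
\end{proof}

This covers ReLU networks on Gaussian or Boolean inputs with polynomially bounded weights. It also covers the squared loss when $|y|\le1$. For that, take $\ell(t,y)=(t-y)^2/4$ on $|t|\le1$, extend it by its tangent lines, and clip $\fhat$ to $[-1,1]$.

For deep networks, $F(k,L)$ is finite for all three activations considered in~\cite{zlj}, since they are entire functions. The quadratic activation gives $F(k,L)\le(3L)^{2^k-1}$. The shifted error function $\frac12(1+\mathrm{erf}(\sqrt\pi t))$ gives $H(\lambda)\le L(1+\lambda e^{\pi\lambda^2})$. In both cases, networks with constant $(k,L)$ and an arbitrary first layer of monotone neurons are learned in time $\poly(d,1/\epsilon)$. If $\sigma$ is merely continuous, like the ReLU, we replace it by a polynomial that approximates it on a large enough interval. By the $\ell_1$ constraint, the required accuracy does not depend on the widths. The running time is then $C(k,L,\sigma,\epsilon)\cdot d^{O(1)}$, with an absolute exponent.

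Finally, Lemma~\ref{lemma:learn} applies directly to the uniform cube with $q=2$. Multiplication by $g_1(a)g_2(b)$ only rescales the rows and columns of a matrix, so it increases the $S_4$ norm by a factor of at most $\|g_1\|_\infty\|g_2\|_\infty$. Hence a parity has multiplier norm one, and $\mnorm{g}$ is at most the Fourier $\ell_1$-norm of $g$, the parameter used in~\cite{km,gkk}. The $\pm1$ output of a deterministic automaton with $m$ states is, for each $j$, a sum of $m$ such products. Thus automata are also agnostically learnable with queries, on uniform strings of length $d$, in time $\poly(d,m,1/\epsilon)$.

\section{Hardness Result}
\label{sec:hardness}

The bound $\poly(d,L,1/\epsilon)$ was obtained with queries, independent coordinates and one hidden layer. Known results address the first two conditions. Without queries, Proposition~\ref{prop:classification}(b) fails under lattice assumptions, already for $m=1$ and Gaussian inputs~\cite{dkr,tiegel}. Without any assumption on the input distribution, queries add no power to agnostic learning~\cite{feldman}, and agnostic learning of halfspaces is hard~\cite{tiegel}. We now address the third condition.

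Let $d$ be a power of two, let $m=(\log_2d)^2$, and let $\mathcal R=\Z[X]/(X^d+1)$. Let $Q$ be the product of the first $4m$ primes congruent to $1$ modulo $2d$, and write $\mathcal R_Q=\mathcal R/Q\mathcal R$. By the quantitative form of Linnik's theorem~\cite[Chapter~18]{ik}, these primes are at most $\poly(d)$. The following is the ring-LWE assumption~\cite{lpr} in normal form, with a quasi-polynomial modulus.

\begin{assumption}\label{assu:rlwe}
There is an efficiently samplable distribution $\chi$ on $\mathcal R$, with coefficients bounded by $d$ in absolute value, such that the following holds. For a secret $s\sim\chi$, no polynomial-time algorithm has non-negligible advantage in distinguishing independent samples $(a,as+e)$, with $a$ uniform in $\mathcal R_Q$ and $e\sim\chi$, from uniform samples in $\mathcal R_Q^2$.
\end{assumption}

\noindent The usual choice of $\chi$ is a truncated discrete Gaussian. Slightly relaxing the terminology of~\cite{zlj}, we call $\sigma$ \emph{sigmoid-like} if it is non-decreasing with limits $0$ and $1$ at $-\infty$ and $+\infty$. We call it \emph{ReLU-like} if $\sigma(t)-\sigma(t-1)$ is sigmoid-like. The next theorem is proved in Appendix~\ref{app:hardness}.

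\begin{theorem}\label{theorem:hardness}
Let Assumption~\ref{assu:rlwe} hold, let $\sigma$ be sigmoid-like or ReLU-like, and let $\ell$ be the hinge loss. Let $x$ be uniform on $\{0,1\}^d$. There is no algorithm that makes adaptive queries, runs in time $\poly(d,L)$, and for every labeling $y:\{0,1\}^d\to\{-1,1\}$ returns, with probability at least $3/4$, a predictor with
\[
	\E[\ell(\fhat(x),y)]\le\inf_{\nn\in\nn_{2,L,\sigma}}\E[\ell(\nn(x),y)]+\frac15.
\]
If $\sigma(t)=\ind[t\ge0]$, this holds even for labels computed exactly by a network in $\nn_{2,L,\sigma}$.
\end{theorem}

Chen et al.~\cite{cgkm} observed that pseudorandom functions rule out query learning of networks of some constant depth. Evaluating the function of~\cite{bpr} through discrete logarithms is suggested in that paper. The point of Theorem~\ref{theorem:hardness} is that this evaluation fits into two hidden layers, which matches Theorem~\ref{theorem:main}.

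\section{Conclusion}

With label queries and independent input coordinates, the exponential cost of the weight norm disappears for networks with one hidden layer. For deeper networks the first layer remains free, while under ring-LWE a second hidden layer already forces a superpolynomial cost. Our result is theoretical: the exponent in Theorem~\ref{theorem:main} is large, and we have not tried to reduce it. It would be interesting to replace independence by a condition such as log-concavity, and to remove the bound on the top weights in Proposition~\ref{prop:classification}(a).

\newpage
\appendix

\section*{Appendix}

\section{Proof of Lemma~\ref{lemma:contain}}
\label{app:contain}

The constant $1$ lies in $\F_1$, and a monotone neuron lies in $\F_3$. Multiplying two expansions of the form~\eqref{eqn:class} shows that $\F_A\cdot\F_B\subset\F_{AB}$. Concatenating expansions shows that $\sum_i\gamma_if_i\in\F_B$ whenever $f_i\in\F_{B_i}$ and $\sum_i|\gamma_i|B_i\le B$. All the series involved converge absolutely and uniformly.

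Let $z^{(p)}_i=b^{(p)}_i+\sum_jw^{(p)}_{i,j}y^{(p)}_j$. The $\ell_1$ constraint gives $z^{(1)}_i\in\F_{3L}$. Suppose that $z^{(p)}_i\in\F_\lambda$ for all $i$. Then
\[
	y^{(p+1)}_i=\sum_j\beta_j\big(z^{(p)}_i\big)^j\in\F_{\sum_j|\beta_j|\lambda^j},
\]
and hence $z^{(p+1)}_i\in\F_{H(\lambda)}$. By induction, $\nn=z^{(k)}_1\in\F_{F(k,L)}$.

\section{Proof of Lemma~\ref{lemma:multiplier}}
\label{app:multiplier}

\paragraph{Triangular truncation} We first prove the case that we need of the classical inequality~\cite{gohberg}. Let $K$ be a real matrix. Suppose that each row $a$ has a height $u_a$ and each column $b$ has a height $v_b$, with $u_a\ne v_b$ for all $a,b$. Put $K'_{a,b}=\sign(u_a-v_b)K_{a,b}$. We claim that
\begin{align}\label{eqn:truncation}
	\|K'\|_{S_4}\le(1+\sqrt2)\,\|K\|_{S_4}.
\end{align}
Consider the symmetric matrix $X$ and the skew-symmetric matrix $Z$ given by
\[
	X=\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},\qquad
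	Z=\begin{pmatrix}0&K'\\-K'^\top&0\end{pmatrix}.
\]
An entry of $X+Z$ can be nonzero only if the height of its row index is strictly greater than the height of its column index. Therefore $\tr(X+Z)^4=0$. The product of a symmetric and a skew-symmetric matrix has zero trace, so $\tr X^3Z=\tr XZ^3=0$. Expanding the fourth power and applying H\"older's inequality for Schatten norms, we get
\[
	\|X\|_{S_4}^4+\|Z\|_{S_4}^4=\tr X^4+\tr Z^4=-4\tr X^2Z^2-2\tr XZXZ\le6\,\|X\|_{S_4}^2\|Z\|_{S_4}^2.
\]
Solving this quadratic inequality gives $\|Z\|_{S_4}^2\le(3+2\sqrt2)\|X\|_{S_4}^2$. Since $\|X\|_{S_4}^4=2\|K\|_{S_4}^4$ and $\|Z\|_{S_4}^4=2\|K'\|_{S_4}^4$, inequality~\eqref{eqn:truncation} follows.

\paragraph{The multiplier norm} Choose any real numbers $\xi_{j,i}$ for $j\in[d]$ and $i\in[q]$, and put $\xi(c)=(\xi_{1,c_1},\dots,\xi_{d,c_d})$. Let $h(x)=\rho(\langle w,x\rangle+b)$ be a monotone neuron. The function $z(c)=\langle w,\xi(c)\rangle+b$ takes finitely many values $z_1<\dots<z_N$. With $\theta_i=(z_i+z_{i+1})/2$, we have
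\[
	h(\xi(c))=\frac{\rho(z_1)+\rho(z_N)}2+\sum_{i=1}^{N-1}\frac{\rho(z_{i+1})-\rho(z_i)}2\,\sign(z(c)-\theta_i).
\]
By monotonicity, the absolute values of the coefficients sum to $\max\{|\rho(z_1)|,|\rho(z_N)|\}\le1$. For each $j$, the quantity $z(c)-\theta_i$ is a function of the prefix minus a function of the suffix, and it is never zero. Hence~\eqref{eqn:truncation} gives $\mnorm{h\circ\xi}\le1+\sqrt2<3$. If $f$ has the expansion~\eqref{eqn:class}, it follows that
\begin{align}\label{eqn:any-representatives}
	\mnorm{f\circ\xi}\le\sum_i|\alpha_i|3^{m_i}\le B\qquad\mbox{for every choice of $\xi$}.
\end{align}

\paragraph{Choosing the representatives} Now draw each $\xi_{j,i}$ from the law of $x_j$ given $c_j=i$, independently of each other and of $x$. Put $x'=\xi(c)$. The pairs $(x_j,x'_j)$ are independent for different $j$, and the two members of a pair come from the same cell.

We pass from $x$ to $x'$ one coordinate at a time. With the other coordinates fixed, a monotone neuron $h$ is a monotone function of the $j$-th coordinate with values in $[-1,1]$. Its oscillations on the $q$ consecutive cells therefore sum to at most $2$. Each cell has probability $1/q$, so the $j$-th step changes $h$ by at most $2/q$ in expected absolute value. Thus $\E|h(x)-h(x')|\le2d/q$. Since all neurons are bounded by one and $2m\le3^m$ for every integer $m\ge0$,
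\[
	\E|f(x)-f(\xi(c))|\le\sum_i|\alpha_i|\,m_i\,\frac{2d}q\le\frac{Bd}q.
\]
Some fixed $\xi$ satisfies the same bound. By~\eqref{eqn:any-representatives}, $g=f\circ\xi$ has both required properties.

\section{Proof of Lemma~\ref{lemma:learn}}
\label{app:learn}

\paragraph{Estimation} Condition on the history of the algorithm before a batch of trials. We have $|Y|,|\tilde Y|\le1$, and the prefixes of $c$ and $\tilde c$ of length $j$ are independent and uniform. Since the features have unit norm, every entry of $Y\tilde Y\phi_j(c)\phi_j(\tilde c)^\top$ has second moment at most one. The same is true of $Y\psi_d(c)$. No pointwise bound on the features is needed here.

A median of means estimates the mean of such a variable to within $1/(sD)$, with failure probability $\delta'$, from $O(s^2D^2\log(1/\delta'))$ trials. At most $T(dD^2+D)$ entries are estimated in total. So with probability at least $1-\delta$, all the estimates satisfy
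\begin{align}\label{eqn:estimates}
	\|\widehat G-G\|_{\rm op}\le\frac1s\qquad\mbox{and}\qquad\big\|\widehat v-\E[Y\psi_d(c)]\big\|_2\le\frac1s.
\end{align}
Symmetrization does not increase the error, because $G$ is symmetric by~\eqref{eqn:gram} below. We assume~\eqref{eqn:estimates} from now on.

\paragraph{One step of a sweep} Fix a round $t$ and define $u_t(c)=\E[\ell'(f_t(c),y)\mid c]$, so that $|u_t|\le1$. Consider step $j$, and write $x_{>j}$ for the coordinates shared by $x$ and $\tilde x$. Given $x_{>j}$, the pairs $(c,Y)$ and $(\tilde c,\tilde Y)$ are independent and identically distributed. Hence
\begin{align}\label{eqn:gram}
	G=\E[\nu\nu^\top],\qquad\mbox{where}\quad\nu=\E[Y\phi_j(c)\mid x_{>j}].
\end{align}
The entries of $\phi_j$ remain orthonormal given $x_{>j}$, because the coordinates are independent. Bessel's inequality then gives $\|\nu\|_2\le1$. So $G$ is positive semidefinite with $\tr G\le1$, and the $(s+1)$-st largest eigenvalue of any compression of $G$ is at most $1/s$.

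Let $v$ be a unit vector in $W_j$ that is orthogonal to the enlarged space $V_j$. By the choice of the new features, $v^\top\widehat Gv$ is at most the $(s+1)$-st largest eigenvalue of the compression of $\widehat G$. By Weyl's inequality and~\eqref{eqn:estimates}, this eigenvalue is at most $2/s$. Therefore $v^\top Gv\le3/s$. Now view $v$ as a function of the prefix $a$. The suffix $b$ of $c$ is a function of $x_{>j}$, so Jensen's inequality yields
\begin{align}\label{eqn:discard}
	\E_b\Big[\big(\E_a[u_t(a,b)v(a)]\big)^2\Big]\le\E\Big[\big(\E[Yv(a)\mid x_{>j}]\big)^2\Big]=v^\top Gv\le\frac3s.
\end{align}

\paragraph{A whole sweep} Take the spaces $V_j$ and $W_j$ as they are at the end of round $t$. Neither has changed since step $j$ of that round. Let $\Pi_j$ be the orthogonal projection onto the functions on $[q]^d$ that belong to $V_j$ for every fixed value of $(c_{j+1},\dots,c_d)$. Then $\Pi_0$ is the identity and $\Pi_d$ is the projection onto $V_d$. Thus
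\[
	u_t-\Pi_du_t=\sum_{j=1}^dr_j,\qquad\mbox{where}\quad r_j=(\Pi_{j-1}-\Pi_j)u_t.
\]
Since $W_j=V_{j-1}\otimes\R^q$, the range of $\Pi_{j-1}$ consists of the functions that belong to $W_j$ for every fixed $(c_{j+1},\dots,c_d)$. So for each suffix $b$, the function $r_j(\cdot,b)$ is the projection of $u_t(\cdot,b)$ onto $W_j\cap V_j^\perp$. In particular $\|r_j\|_2\le1$, and~\eqref{eqn:discard} says that $\|M_j(r_j)\|_{\rm op}^2\le3/s$. Consequently,
\[
	\|M_j(r_j)\|_{S_4}^4\le\|M_j(r_j)\|_{\rm op}^2\,\|r_j\|_2^2\le\frac3s.
\]
Testing $M_j(r)$ against constant unit vectors shows that $|\E r|\le\|M_j(r)\|_{\rm op}\le\|M_j(r)\|_{S_4}$ for every $r$. Hence every $g$ with $\mnorm{g}\le B$ satisfies
\begin{align}\label{eqn:sweep}
	|\langle u_t-\Pi_du_t,\,g\rangle|\le\sum_{j=1}^d\|M_j(gr_j)\|_{S_4}\le dB\Big(\frac3s\Big)^{1/4}\le\frac\epsilon4.
\end{align}

\paragraph{The subgradient steps} Fix $g$ with $\mnorm{g}\le B$, so that $\|g\|_2\le B$. Let $h_t=\widehat v^\top\psi_d$ be the direction used in round $t$. By~\eqref{eqn:estimates}, $\|h_t-\Pi_du_t\|_2\le1/s$. It follows that $\|h_t\|_2\le2$ and
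\[
	\|f_t-g\|_2\le2\eta T+B\le6B^2/\epsilon.
\]
Features are never removed, so $f_t\in V_d$ and $\langle u_t-\Pi_du_t,f_t\rangle=0$. Using the convexity of the loss, inequality~\eqref{eqn:sweep} and $s\ge24B^2/\epsilon^2$, we obtain
\begin{align*}
	\E[\ell(f_t(c),y)]-\E[\ell(g(c),y)]&\le\langle u_t,f_t-g\rangle\\
	&=\langle h_t,f_t-g\rangle+\langle\Pi_du_t-h_t,f_t-g\rangle-\langle u_t-\Pi_du_t,g\rangle\\
	&\le\langle h_t,f_t-g\rangle+\frac\epsilon4+\frac\epsilon4.
\end{align*}
The update $f_{t+1}=f_t-\eta h_t$ gives
\[
	\langle h_t,f_t-g\rangle\le\frac{\|f_t-g\|_2^2-\|f_{t+1}-g\|_2^2}{2\eta}+2\eta.
\]
We average over $t$, and use convexity once more together with $f_1=0$:
\[
	\E[\ell(\bar f(c),y)]-\E[\ell(g(c),y)]\le\frac{B^2}{2\eta T}+2\eta+\frac\epsilon2\le\epsilon.
\]

\section{Proof of Theorem~\ref{theorem:main}}
\label{app:main}

We show that with parameters $(B,\epsilon,\delta)$, the excess risk is at most $4\epsilon$ with probability at least $1-4\delta$.

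The main loop draws $N=T(2d+1)n$ inputs. Put $\kappa=\min\{1/N,\epsilon/4\}$. We cut the coordinates at the empirical $q$-quantiles of a separate unlabeled sample, whose size is a multiple of $q$ of order $(dq/\kappa)^2\log(2d/\delta)$. The pairs $(x_j,\zeta_j)$ have no atoms. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\delta$ every cell has probability between $e^{-\kappa/d}/q$ and $e^{\kappa/d}/q$. Condition on this event.

Let $\mu$ be the input law. Let $\mu'$ be the product law that gives each cell probability exactly $1/q$ and keeps the conditional law inside each cell. The law of $y$ given $x$ is left unchanged. Then $e^{-\kappa}\le d\mu/d\mu'\le e^\kappa$, and the cells are balanced under $\mu'$.

Suppose first that the main loop draws its inputs from $\mu'$. By Lemmas~\ref{lemma:multiplier} and~\ref{lemma:learn}, the Lipschitz property of the loss and $Bd/q\le\epsilon$, the inequality
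\begin{align}\label{eqn:balanced-risk}
	\E_{\mu'}[\ell(\bar f(c),y)]\le\inf_{f\in\F_B}\E_{\mu'}[\ell(f(x),y)]+2\epsilon
\end{align}
fails with probability at most $\delta$. Drawing the $N$ inputs from $\mu$ instead multiplies the probability of any event by at most $e^{\kappa N}<3$. So in the actual run,~\eqref{eqn:balanced-risk} fails with probability at most $3\delta$.

Let $\opt=\inf_{f\in\F_B}\E_\mu[\ell(f(x),y)]$. Since $0\in\F_B$, we have $\opt\le1$. Jensen's inequality, the nonnegativity of the loss and~\eqref{eqn:balanced-risk} give
\[
	\E_\mu[\ell(\fhat(x),y)]\le\E_\mu[\ell(\bar f(c),y)]\le e^\kappa\big(e^\kappa\opt+2\epsilon\big)\le\opt+4\epsilon.
\]
Finally, $N$, $1/\kappa$ and $D$ are polynomial in $(d,B,1/\epsilon,\log(1/\delta))$, and all matrices have at most $D$ rows and columns. This proves the complexity bounds.

\section{Proof of Theorem~\ref{theorem:hardness}}
\label{app:hardness}

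Draw a key consisting of a uniform $a\in\mathcal R_Q$ and independent $s_1,\dots,s_m\sim\chi$. For $x\in\{0,1\}^d$, let $\theta(x)\in[0,1)$ be the constant coefficient of $a\prod_{i=1}^ms_i^{x_i}$, reduced modulo $Q$ and divided by $Q$. Set $y(x)=1$ if $\theta(x)<1/2$, and $y(x)=-1$ otherwise. Only the first $m$ coordinates matter. Distances between values of $\theta$ are measured modulo one.

\paragraph{The labels are pseudorandom} We recall the argument of~\cite{bpr}. Define $P_i:\{0,1\}^i\to\mathcal R_Q$ by $P_0=a$ and
\[
	P_i(z,0)=P_{i-1}(z),\qquad P_i(z,1)=P_{i-1}(z)s_i+e_z,
\]
where the $e_z\sim\chi$ are independent. If $P_{i-1}$ is a uniformly random function, then the pairs $(P_i(z,0),P_i(z,1))$ are ring-LWE samples with secret $s_i$. They can be generated on demand as queries arrive. By Assumption~\ref{assu:rlwe} and a hybrid argument over $i$, an oracle for $P_m$ is indistinguishable from a uniformly random function.

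Multiplication by $s_i$ increases the largest coefficient of an element of $\mathcal R$ by a factor of at most $d^2$, and $Q\ge d^{4m}$. So the normalized constant coefficient $\tilde\theta(x)$ of $P_m(x_1,\dots,x_m)$ is within $\Delta=md^{-2m}$ of $\theta(x)$. For a random function, an efficient algorithm has negligible probability of querying a point whose value is within $\Delta$ of $\{0,1/2\}$. This event is efficiently recognizable, so the same holds for $\tilde\theta$. Outside this event, $\theta$ and $\tilde\theta$ give the same labels on all queries. Hence $y$ is indistinguishable from a uniformly random $\pm1$ function of $(x_1,\dots,x_m)$. The same comparison shows that, over the key and a uniform $x$,
\begin{align}\label{eqn:boundary}
	\Pr\big[\theta(x)\mbox{ is within $0.01$ of }\{0,1/2\}\big]\le0.04+o(1).
\end{align}

\paragraph{The first hidden layer} Modulo each prime $p$ dividing $Q$, the polynomial $X^d+1$ has $d$ distinct roots $\omega$, and $\sum_\omega\omega^i=0$ for $0<i<d$. So the constant coefficient of any $z\in\mathcal R$ equals $d^{-1}\sum_\omega z(\omega)$ modulo $p$. By the Chinese remainder theorem, $\theta(x)\equiv Z(x)$ modulo one, where
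\[
	Z(x)=\sum_{p,\omega}\frac1p\Big(\gamma_{p,\omega}\prod_{i=1}^ms_i(\omega)^{x_i}\bmod p\Big),\qquad
	\gamma_{p,\omega}=\Big(\frac{dQ}{p}\Big)^{-1}a(\omega)\bmod p.
\]
There are $4md$ terms, each in $[0,1)$.

Fix one term. Let $l_i\in\{0,\dots,p-2\}$ be the discrete logarithm of $s_i(\omega)$ to a fixed primitive root modulo $p$, and put $l_i=mp$ if $s_i(\omega)=0$. The term is a function of the integer $t=\sum_il_ix_i\in[0,m^2p]$. Indeed, the product vanishes if $t\ge mp$, and otherwise it is the $t$-th power of the primitive root. Any function of $t$ with values in $[0,1]$ is an affine combination of the monotone neurons $\ind[t\ge1],\dots,\ind[t\ge m^2p]$, with coefficients in $[-1,1]$. Therefore $Z$ is an affine combination of monotone neurons with $\ell_1$-norm $\poly(d)$.

\paragraph{The second hidden layer} Since $0\le Z<4md$,
\[
	y(x)=1+2\sum_{i=1}^{8md}(-1)^i\,\ind[Z(x)\ge i/2].
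\]
For the threshold activation, this is a network in $\nn_{2,L,\sigma}$ with $L=\poly(d)$. For a general sigmoid-like $\sigma$, define
\[
	\nn(x)=1+2\sum_{i=1}^{8md}(-1)^i\,\sigma\big(A(Z(x)-i/2)\big),
\]
where $A>0$ is a constant. Again $\nn\in\nn_{2,L,\sigma}$ with $L=\poly(d)$. The sum is alternating, and the absolute values of its terms are non-increasing and at most one. Hence $|\nn(x)|\le1$.

Suppose that $Z(x)$ is at distance at least $0.01$ from every multiple of $1/2$. Split the difference $\nn(x)-y(x)$ into the terms with $i/2<Z(x)$ and those with $i/2>Z(x)$. Each part is an alternating sum with monotone absolute values, and so is bounded by its largest term. Thus
\[
	|\nn(x)-y(x)|\le2\big(1-\sigma(0.01A)\big)+2\sigma(-0.01A)\le0.01
\]
when $A$ is large enough. For a ReLU-like $\sigma$, we apply this construction to $\sigma(t)-\sigma(t-1)$. This doubles the width of the second layer and keeps $L=\poly(d)$.

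By~\eqref{eqn:boundary}, the hinge risk of $\nn$, averaged over the key, is at most $0.01+2(0.04+o(1))\le0.1$ for large $d$. By Markov's inequality, it is at most $0.3$ with probability at least $2/3$ over the key.

\paragraph{The distinguisher} Suppose that the learner in the theorem exists. Run it on the given label oracle, enforcing its polynomial time bound, and clip its predictor to $[-1,1]$. Then query $d$ fresh uniform points, and accept if the average of $y\fhat(x)$ over them is at least $1/4$.

For the keyed labels, with probability at least $\frac23\cdot\frac34=\frac12$ the hinge risk is at most $0.3+0.2$. The clipped predictor then has $\E[y\fhat(x)]\ge1/2$. So the test accepts with probability at least $1/2-o(1)$. For a random function, note that $2^m$ is superpolynomial in $d$. With probability $1-o(1)$, the fresh points differ in their first $m$ coordinates from each other and from all earlier queries. Their labels are then independent fair signs, and the test accepts with probability $o(1)$. This contradicts the pseudorandomness of the labels.

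\end{document}
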